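\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{Vec}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of the loading convergence rates\\ for matrix Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In this article, we give a short, self-contained proof of the main theorem of He, Wang, Yu, Zhou and Zhou on matrix Kendall's tau. The setting is a $p_1\times p_2$ matrix elliptical factor model with $T$ independent observations, a fixed number of strong factors, and noise scatter eigenvalues bounded away from zero and infinity. The theorem says that the leading eigenvectors of the row Kendall's tau estimate the row loadings, up to a linear transformation, with average squared error $O_p\{(Tp_2)^{-1}+p_1^{-2}\}$, and likewise for the columns. We rescale each pairwise difference so that the denominator of the kernel has a deterministic lower bound, and we project the statistic on one side onto the orthogonal complement of the loading space. A sign symmetry then bounds the bias, and the variance of a quadratic form bounds the fluctuation. No moment condition and no relation among the growth rates of $p_1$, $p_2$ and $T$ is needed, and the noise scatter need not be separable.

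\medskip
\noindent\textbf{Keywords:} Elliptical distribution; Kendall's tau; Matrix factor model; U-statistic.

\section{Introduction}

Matrix Kendall's tau was introduced by \citet{HWYZZ} to extract row and column factors from heavy-tailed matrix data. Their main result (Theorem 3.1 there) gives the convergence rates of the resulting loading estimators, with no moment assumption on the observations. Two features make it delicate. The kernel has a random denominator in which factors and noise are mixed. Moreover, boundedness of the kernel only gives a squared sampling error of order $T^{-1}$, whereas the theorem asserts $(Tp_2)^{-1}$ for the row loadings. We show that both points can be handled by elementary facts about a uniform point on a sphere.

\subsection{Review of Related Works}

For random vectors, the multivariate Kendall's tau goes back to \citet{CM}. \citet{Marden} showed that under ellipticity it has the eigenvectors of the scatter matrix. \citet{HL} developed the high-dimensional theory, including two-sided bounds on its eigenvalues. In vector factor models, \citet{YHZ} used it to select the number of factors and \citet{HKYZ} used it to estimate the loadings. More recently, \citet{CYC} analyzed a different, divide-and-conquer estimator for the vector model, without restricting the size of the radial variable.

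The matrix factor model is due to \citet{WLC} and its elliptical version to \citet{LHKZ}. \citet{YLZF} studied mode-wise spatial-sign methods for tensors. They assume that the scatter of the whole observation is separable, which generally fails for a sum of signal and noise. The only earlier proof known to us of the theorem considered here is that of \citet{HWYZZ}, whose numbering we quote from the arXiv version. It adapts the argument of \citet{HKYZ}: the statistic is expanded into four U-statistics, which are estimated by regressing Gaussian factors on the observation, and its eigenvalues are then located by matrix concentration.

\subsection{Contributions and Organization}

Our contribution is the proof, which rests on two observations. Firstly, the kernel is scale invariant, so each pairwise difference may be rescaled to lie on a fixed ellipsoid. The denominator is then always at least a constant times $p_1p_2$. Secondly, let $Q$ project onto the orthogonal complement of the row loading space, and let $\widehat K_r$ be the sample row Kendall's tau. It suffices to bound the single matrix $Q\widehat K_r$ and to keep the leading eigenvalues of $\widehat K_r$ away from zero. Since $Q$ annihilates the signal part of the scatter matrix, we never have to separate factors from noise inside an observation.

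Several ingredients are borrowed. The sign symmetry is the argument behind the result of \citet{Marden}; see also Proposition 2.1 of \citet{HL}. The upper bound in \eqref{eq:D} below appears within the proof of Lemma C.5 of \citet{HWYZZ}. The lower bound is an elementary substitute for the eigenvalue bounds of \citet{HL} and \citet{YHZ}. Projecting an eigenvector equation is the idea of the $\sin\Theta$ theorem of \citet{DK}, and the variance bound for U-statistics goes back to \citet{Hoeffding}. We prove each of these in the form that we use.

Section 2 recalls the model and the estimators and introduces the rescaling. Section 3 states the results, and Section 4 concludes. The complete proofs are in the supplementary materials after the references.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\vect$ for column stacking. For symmetric matrices, $\lambda_j(A)$ is the $j$-th largest eigenvalue, and $A\preceq B$ means that $B-A$ is positive semidefinite. Weyl's inequality refers to $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$. Throughout, $n=p_1p_2$.

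\section{Methodology}

\subsection{Matrix Elliptical Factor Model}

The observations are the $p_1\times p_2$ matrices
\begin{equation}\label{eq:model}
X_t=RF_tC^\top+E_t,\qquad
\begin{pmatrix}\vect(F_t)\\ \vect(E_t)\end{pmatrix}
=r_t\begin{pmatrix}I_{k_1k_2}&0\\0&\Gamma_e^{1/2}\end{pmatrix}\frac{Z_t}{\|Z_t\|},
\qquad t=1,\dots,T.
\end{equation}
Here $R\in\mathbb R^{p_1\times k_1}$ and $C\in\mathbb R^{p_2\times k_2}$ are deterministic loading matrices with $k_1,k_2\ge1$, the $n\times n$ noise scatter $\Gamma_e$ is positive definite, $r_t$ is a positive random variable, and $Z_t$ is a standard Gaussian vector. The scatter matrix of $\vect(X_t)$ is
\begin{equation}\label{eq:Gamma}
\Gamma=(CC^\top)\otimes(RR^\top)+\Gamma_e .
\end{equation}

\subsection{Matrix Kendall's tau and the Estimators}

The sample row Kendall's tau and its population version are
\[
\widehat K_r=\binom T2^{-1}\sum_{t<s}\frac{(X_t-X_s)(X_t-X_s)^\top}{\|X_t-X_s\|_F^2},
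\qquad K_r=\E\widehat K_r .
\]
The columns of $\widehat R$ are $\sqrt{p_1}$ times orthonormal eigenvectors of $\widehat K_r$ for its $k_1$ largest eigenvalues. For unknown $k_1$, \citet{HWYZZ} propose the regularized eigenvalue-ratio estimator
\begin{equation}\label{eq:khat}
\widehat k_1=\mathop{\mathrm{arg\,max}}_{1\le j\le k_{\max}}
\frac{\lambda_j(\widehat K_r)+c\delta_1}{\lambda_{j+1}(\widehat K_r)+c\delta_1},
\qquad \delta_1=\min(p_2,T^{1-\epsilon})^{-1/2},
\end{equation}
with constants $c>0$ and $0<\epsilon<1$. Applying these definitions to the $X_t^\top$ gives $\widehat K_c$, $\widehat C$ and $\widehat k_2$.

\subsection{Rescaling the Pairwise Differences}

For the purpose of analysis, define
\begin{equation}\label{eq:Y}
Y_{ts}=\frac{\sqrt n\,(X_t-X_s)}{\|\Gamma^{-1/2}\vect(X_t-X_s)\|},
\qquad
\U\,h(Y)=\binom T2^{-1}\sum_{t<s}h(Y_{ts}).
\end{equation}
By Lemma \ref{lem:sphere}, each $Y_{ts}$ has the law of the matrix $Y$ given by
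\begin{equation}\label{eq:xi}
\vect(Y)=\Gamma^{1/2}\xi,\qquad \xi\ \text{uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$}.
\end{equation}
The scaling cancels in the kernel, so that
\[
\widehat K_r=\U\,\frac{YY^\top}{\|Y\|_F^2},\qquad K_r=\E\,\frac{YY^\top}{\|Y\|_F^2}.
\]

\section{Theoretical Analysis}

We work under the following conditions.

\begin{assumption}[Joint Elliptical Model]\label{A}
Model \eqref{eq:model} holds. The pairs $(r_t,Z_t)$ are i.i.d., $Z_t\sim N(0,I_{k_1k_2+n})$, and $r_t>0$ is independent of $Z_t$.
\end{assumption}

\begin{assumption}[Strong Factors]\label{B}
The numbers $k_1,k_2$ are fixed, and $R^\top R/p_1\to V_1$, $C^\top C/p_2\to V_2$ with $V_1,V_2$ positive definite.
\end{assumption}

\begin{assumption}[Regular Noise]\label{C}
There are constants $0<a\le b$ with $aI_n\preceq\Gamma_e\preceq bI_n$.
\end{assumption}

These conditions are implied by Assumptions A--C of \citet{HWYZZ}. Those authors take $\Gamma_e=\Omega_e\otimes\Sigma_e$, and further require that $\log\max(p_1,p_2)=o(T)$, that $r_t=O_p(\sqrt{p_1p_2})$, and that each $V_i$ have distinct eigenvalues. The following statement therefore contains their Theorem 3.1.

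\begin{theorem}\label{thm}
Suppose that Assumptions \ref{A}--\ref{C} hold and $\min(p_1,p_2,T)\to\infty$. Then there are matrices $\widehat H_R$ and $\widehat H_C$ with $\widehat H_R^\top V_1\widehat H_R\to I_{k_1}$ and $\widehat H_C^\top V_2\widehat H_C\to I_{k_2}$ in probability, such that
\[
\frac1{p_1}\|\widehat R-R\widehat H_R\|_F^2=O_p\Big(\frac1{Tp_2}+\frac1{p_1^2}\Big),
\qquad
\frac1{p_2}\|\widehat C-C\widehat H_C\|_F^2=O_p\Big(\frac1{Tp_1}+\frac1{p_2^2}\Big).
\]
The same bounds hold in the spectral norm.
\end{theorem}

The theorem follows from three finite-sample estimates. Let $Q$ be the orthogonal projector onto the orthogonal complement of the column space of $R$, and put $\tau=\Tr(\Gamma)/n$.

\begin{proposition}\label{prop}
Under Assumptions \ref{A} and \ref{C}, for all $p_1,p_2$ and all $T\ge2$,
\[
\text{\rm(i)}\ \ K_r\succeq\frac{\|C\|_F^2\,RR^\top+ap_2I_{p_1}}{3\tau n},
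\qquad\quad
\text{\rm(ii)}\ \ \|QK_r\|\le\frac{b}{ap_1},
\]
\[
\text{\rm(iii)}\ \ \E\|Q\widehat K_r\|^2\le\frac{16\,b\tau}{a^2\,Tp_2}+\frac{8\,b^2}{a^2p_1^2}.
\]
\end{proposition}

Table \ref{tab} shows what replaces each part of the original proof. Part (ii) also settles a point left open by the estimates displayed there. Substituting Lemma C.3 of \citet{HWYZZ} directly into their expansion produces an extra term $(p_1p_2^2)^{-1}$, which exceeds the stated rate when $p_1\gg p_2^2$ and $T\gg p_1p_2$. No such term arises here.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem \ref{thm}.}\label{tab}
\smallskip
\begin{tabular}{p{2.2cm}p{7.2cm}p{5.4cm}}
\toprule
&\citet{HWYZZ}&This article\\
\midrule
Error term&Four U-statistics (Lemmas C.3--C.5)&The matrix $Q\widehat K_r$\\[3pt]
Denominator&Gaussian regression, inverse chi-square moments, and Lemmas S1--S2 of \citet{HKYZ}&The bound $\|Y\|_F^2\ge an$\\[3pt]
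Eigenvalues&Expansion of the denominator, matrix concentration, and an estimate of \citet{YHZ} (Lemma C.8)&The Cauchy--Schwarz and Markov inequalities\\
\bottomrule
\end{tabular}
\end{table}

Parts (i) and (ii) give the order of every eigenvalue of $K_r$. As a by-product we recover Theorem 3.4 of \citet{HWYZZ} for the regularized ratios, which are the ones used in their proof.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm}, with $k_{\max}\ge\max(k_1,k_2)$ fixed, the estimators \eqref{eq:khat} satisfy $\PP(\widehat k_1=k_1,\ \widehat k_2=k_2)\to1$.
\end{corollary}

\section{Conclusion and Discussion}

The proof identifies the origin of both terms in the row rate. The projected scatter matrix has bounded norm, and $QK_r$ sums $p_2$ blocks of size $O(1/n)$, which gives the bias $p_1^{-1}$. The $p_1^2$ entries of $QYY^\top$ have total variance $O(p_1n)$, and division by $Tn^2$ gives the term $(Tp_2)^{-1}$. The argument uses joint ellipticity, independence over time, and the lower bound on the noise scatter, as does the original one. We have not revisited the rates for factor scores and common components, which \citet{HWYZZ} derive from the loading rates together with further estimates.

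\clearpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

Section A proves Proposition \ref{prop}, and Section B deduces the theorem and the corollary. Section C verifies the standard facts about the sphere and about U-statistics that are used along the way.

\section{Proof of Proposition \ref{prop}}

Let $Y$ and $\xi$ be as in \eqref{eq:xi}, and put $\Pi=I_{p_2}\otimes Q$, so that $\vect(QY)=\Pi\Gamma^{1/2}\xi$. By \eqref{eq:Gamma}, Assumption \ref{C} and $QR=0$,
\begin{equation}\label{eq:key}
\|Y\|_F^2=\xi^\top\Gamma\xi\ge an,\qquad \|\Pi\Gamma\|=\|\Pi\Gamma_e\|\le b .
\end{equation}
For an $n\times n$ matrix $M$, let $\Phi(M)$ be the sum of its $p_2$ diagonal blocks of size $p_1\times p_1$. The map $\Phi$ is linear, preserves $\preceq$, and satisfies
\begin{equation}\label{eq:Phi}
\Phi\big(\vect(Y)\vect(Y)^\top\big)=YY^\top,\qquad
Q\,\Phi(M)=\Phi(\Pi M),\qquad \|\Phi(M)\|\le p_2\|M\|.
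\end{equation}

\begin{proof}[Proof of (i) and (ii)]
Let $D=\E\{\xi\xi^\top/(\xi^\top\Gamma\xi)\}$. To bound $D$, take coordinates in an orthonormal eigenbasis of $\Gamma$. Changing the sign of one coordinate preserves both the law of $\xi$ and the value of $\xi^\top\Gamma\xi$. Hence $D$ is diagonal in this basis, and it commutes with $\Gamma^{1/2}$. By Lemma \ref{lem:sphere}, $\E\xi_i^2=1$ and $\E\xi_i^2\xi_j^2\le3$. Thus \eqref{eq:key} gives $D_{ii}\le1/(an)$, and the Cauchy--Schwarz inequality gives
\[
1=(\E\xi_i^2)^2\le D_{ii}\;\E\big(\xi_i^2\,\xi^\top\Gamma\xi\big)\le 3\Tr(\Gamma)\,D_{ii}.
\]
Back in the original coordinates, we have shown that
\begin{equation}\label{eq:D}
K_r=\Phi(\Gamma^{1/2}D\Gamma^{1/2})=\Phi(\Gamma D),
\qquad \frac{I_n}{3\tau n}\preceq D\preceq\frac{I_n}{an}.
\end{equation}
The lower bound yields (i):
\[
3\tau n\,K_r\succeq\Phi(\Gamma)\succeq\Phi\big((CC^\top)\otimes(RR^\top)+aI_n\big)=\|C\|_F^2\,RR^\top+ap_2I_{p_1}.
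\]
The upper bound yields (ii):
\[
\|QK_r\|=\|\Phi(\Pi\Gamma D)\|\le p_2\cdot b\cdot\frac1{an}=\frac b{ap_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
We center the numerator of the projected kernel. Put
\[
A=\E(QYY^\top)=\Phi(\Pi\Gamma),\qquad h(Y)=\frac{QYY^\top-A}{\|Y\|_F^2}.
\]
Then
\[
Q\widehat K_r=QK_r+\big\{\U\|Y\|_F^{-2}-\E\|Y\|_F^{-2}\big\}A+\big\{\U h(Y)-\E h(Y)\big\}.
\]
By \eqref{eq:key} and \eqref{eq:Phi}, we have $\|A\|\le bp_2$, and both averages of $\|Y\|_F^{-2}$ lie in $[0,1/(an)]$. The middle term therefore has norm at most $b/(ap_1)$. Together with (ii), this gives
\begin{equation}\label{eq:split}
\|Q\widehat K_r\|\le\frac{2b}{ap_1}+\|\U h(Y)-\E h(Y)\|_F .
\end{equation}

Write the $i$-th row of $QY$ as $(L_i\xi)^\top$ and the $j$-th row of $Y$ as $(M_j\xi)^\top$. Here $L_i$ consists of $p_2$ rows of $\Pi\Gamma^{1/2}$, while $M_1,\dots,M_{p_1}$ partition the rows of $\Gamma^{1/2}$. Hence
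\[
\|L_i\|^2\le\|\Pi\Gamma\Pi\|\le b,\qquad \sum_{j=1}^{p_1}\|M_j\|_F^2=\Tr(\Gamma)=\tau n .
\]
The $(i,j)$ entry of $QYY^\top$ is $\xi^\top L_i^\top M_j\xi$, and its mean is $A_{ij}$. By \eqref{eq:key} and Lemma \ref{lem:sphere},
\[
\E\|h(Y)\|_F^2
\le\frac1{(an)^2}\sum_{i,j=1}^{p_1}\Var(\xi^\top L_i^\top M_j\xi)
\le\frac2{(an)^2}\sum_{i,j=1}^{p_1}\|L_i\|^2\|M_j\|_F^2
\le\frac{2b\tau}{a^2p_2}.
\]
By Lemma \ref{lem:U}, the last term of \eqref{eq:split} has second moment at most $8b\tau/(a^2Tp_2)$. Squaring \eqref{eq:split} and using $(x+y)^2\le2x^2+2y^2$ proves (iii).
\end{proof}

\section{Proof of the Main Results}

\subsection*{Proof of Theorem \ref{thm}: convergence rates of $\widehat R$ and $\widehat C$}

\begin{proof}
By Assumptions \ref{B} and \ref{C}, $\tau\le b+\|R\|_F^2\|C\|_F^2/n=O(1)$. Proposition \ref{prop}(i) then shows that, for some constant $\gamma>0$ and all large $p_1,p_2$,
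\begin{equation}\label{eq:gamma}
\lambda_{k_1}(K_r)\ge\frac1{3\tau}\cdot\frac{\|C\|_F^2}{p_2}\cdot\lambda_{k_1}\Big(\frac{R^\top R}{p_1}\Big)\ge2\gamma .
\end{equation}
Since $\|YY^\top\|_F\le\|Y\|_F^2$, Lemma \ref{lem:U} gives
\begin{equation}\label{eq:crude}
\E\|\widehat K_r-K_r\|_F^2\le4/T .
\end{equation}
By the inequalities of Weyl and Markov, the event $\{\lambda_{k_1}(\widehat K_r)\ge\gamma\}$ has probability tending to one.

Take $\widehat H_R=(R^\top R)^{-1}R^\top\widehat R$, so that $\widehat R-R\widehat H_R=Q\widehat R$. Let $\widehat\Lambda$ be the diagonal matrix of the $k_1$ largest eigenvalues of $\widehat K_r$. On the above event $\widehat R=\widehat K_r\widehat R\widehat\Lambda^{-1}$. As $\|\widehat R\|_F^2=k_1p_1$, we obtain
\[
\frac1{p_1}\|\widehat R-R\widehat H_R\|_F^2
=\frac1{p_1}\|Q\widehat K_r\widehat R\widehat\Lambda^{-1}\|_F^2
\le\frac{k_1}{\gamma^2}\|Q\widehat K_r\|^2
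=O_p\Big(\frac1{Tp_2}+\frac1{p_1^2}\Big)
\]
by Proposition \ref{prop}(iii). The spectral norm is at most the Frobenius norm, so it obeys the same bound.

Next, $R\widehat H_R=(I-Q)\widehat R$ implies
\[
\widehat H_R^\top\,\frac{R^\top R}{p_1}\,\widehat H_R
=I_{k_1}-\frac1{p_1}(Q\widehat R)^\top(Q\widehat R)=I_{k_1}+o_p(1).
\]
Since $R^\top R/p_1\to V_1$ and $V_1$ is positive definite, it follows that $\|\widehat H_R\|=O_p(1)$, and then that $\widehat H_R^\top V_1\widehat H_R=I_{k_1}+o_p(1)$.

Finally, transposition only permutes the coordinates of $\vect(F_t)$ and of $\vect(E_t)$. The matrices $X_t^\top$ thus satisfy Assumptions \ref{A}--\ref{C} with rows and columns exchanged, which gives the claims for $\widehat C$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor}: consistency of $\widehat k_1$ and $\widehat k_2$}

\begin{proof}
For $j\le k_1$ we have $2\gamma\le\lambda_j(K_r)\le\Tr(K_r)=1$ by \eqref{eq:gamma}. For $j>k_1$, Proposition \ref{prop} and the min--max principle give
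\[
\frac a{3\tau p_1}\le\lambda_j(K_r)\le\|QK_rQ\|\le\frac b{ap_1}.
\]
As $T^{-1/2}=o(\delta_1)$, \eqref{eq:crude} shows that $\|\widehat K_r-K_r\|\le c\delta_1/2$ with probability tending to one. On that event, by Weyl's inequality, $\lambda_j(\widehat K_r)+c\delta_1$ is within constant factors of $1$ for $j\le k_1$, and of $p_1^{-1}+\delta_1=o(1)$ for $j>k_1$. The ratio in \eqref{eq:khat} therefore diverges at $j=k_1$ and is bounded at every other $j$. Transposition gives the claim for $\widehat k_2$.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:sphere}
Under Assumption \ref{A}, each $Y_{ts}$ with $t<s$ is almost surely well defined and has the law \eqref{eq:xi}. Moreover, for all $i,j$ and every $n\times n$ matrix $B$,
\[
\E\xi\xi^\top=I_n,\qquad \E\xi_i^2\xi_j^2\le3,\qquad \Var(\xi^\top B\xi)\le2\|B\|_F^2 .
\]
\end{lemma}

\begin{proof}
The vector $w=r_tZ_t/\|Z_t\|-r_sZ_s/\|Z_s\|$ has an orthogonally invariant law. It is almost surely nonzero, because the directions of $Z_t$ and $Z_s$ almost surely differ. By \eqref{eq:model},
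\[
\Gamma^{-1/2}\vect(X_t-X_s)=Ow,\qquad O=\Gamma^{-1/2}\big(C\otimes R,\ \Gamma_e^{1/2}\big),\qquad OO^\top=I_n .
\]
So $Ow$ has the law of the first $n$ coordinates of $w$. It is therefore orthogonally invariant and almost surely nonzero, and its direction is uniform. This proves \eqref{eq:xi}.

A standard Gaussian vector in $\mathbb R^n$ can be written as $g=\rho\xi$, with $\rho$ independent of $\xi$ and $\E\rho^2=1\le\E\rho^4$. Hence a quadratic form has the same mean at $\xi$ as at $g$, and a nonnegative quartic form has no larger mean at $\xi$ than at $g$. The three claims now follow from $\E gg^\top=I_n$, $\E g_i^2g_j^2\le3$ and $\Var(g^\top Bg)=2\|(B+B^\top)/2\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:U}
Under Assumption \ref{A}, every matrix-valued function $h$ with $\E\|h(Y)\|_F^2<\infty$ satisfies
\[
\E\|\U h(Y)-\E h(Y)\|_F^2\le\frac4T\,\E\|h(Y)\|_F^2 .
\]
\end{lemma}

\begin{proof}
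Expand the square as a double sum over pairs of indices. Since $Y_{ts}$ is a function of $(X_t,X_s)$, two disjoint pairs give independent centered terms and contribute zero. Each pair meets $2T-3$ pairs, itself included, and each such term contributes at most $\E\|h(Y)\|_F^2$ by the Cauchy--Schwarz inequality. It remains to note that $(2T-3)/\binom T2\le4/T$.
\end{proof}

\end{document}
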